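\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Span}[1]{\mathrm{span}_{\mathbb{R}}(#1)}
\newcommand{\gw}[2]{\|#1\|_{\mathrm{gw},#2}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Scaling consistency of gradient-weighted \\
border basis computation by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kera proved that the approximate Buchberger--M\"oller algorithm with
gradient-weighted normalization is consistent under scaling. If a finite set of
points is multiplied by $\alpha\ne0$ and the tolerance by $|\alpha|$, then the
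algorithm selects the same terms, and its output polynomials are rescaled by an
explicit rule, up to the choice of their signs. We give a shorter proof of this
theorem. Each step of the algorithm minimizes the values of a polynomial under a
constraint on the gradients of its monomials. Replacing $f(x)$ by
$\alpha f(x/\alpha)$ multiplies the values by $\alpha$ and preserves the
gradients, so it maps minimizers to minimizers. The argument transforms no
eigenvalue problem and needs no nondegeneracy assumption. We show separately
that the signs are the only freedom in the output.
\end{abstract}

\section{Introduction}
The polynomials that are zero on a finite set $X\subset\R^n$ form its vanishing
ideal,
\[
  \mathcal{I}(X)=\{g\in\R[x_1,\ldots,x_n]\mid g(\bx)=0
  \text{ for all }\bx\in X\}.
\]
When the points come from measurements, one looks instead for polynomials whose
values on $X$ are small~\cite{abbott,heldt,limbeck}. This requirement has
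content only after the polynomials have been normalized.

Kera~\cite{kera} weights each coefficient by the size of the gradient of its
term on $X$, and builds this normalization into the approximate
Buchberger--M\"oller (ABM) algorithm of Limbeck~\cite{limbeck}. His main result
is \emph{scaling consistency}~\cite[Theorem~5.8]{kera}. For $\alpha\neq0$, the
input $X$ with tolerance $\epsilon$ and the input $\alpha X$ with tolerance
$|\alpha|\epsilon$ lead to the same set of terms. With matching choices of
sign, the output polynomials correspond by multiplying the coefficient of each
term $t$ by $\alpha^{1-\deg(t)}$.

In this note, we derive the theorem from a geometric observation. Dilating the
graph of a polynomial by $\alpha$ multiplies its heights by $\alpha$ and leaves
its slopes unchanged. The algorithm minimizes heights under a constraint on
slopes, so it makes the same decisions before and after the dilation. The
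resulting proof has the following features.
\begin{itemize}
\item It uses only the chain rule (Lemma~\ref{lem:dilation}) and Rayleigh's
principle (Lemma~\ref{lem:min}). We prove both lemmas, and
Theorem~\ref{thm:scaling} then follows in one paragraph.
\item It never compares the matrices of the two computations, and it leaves no
proportionality constant between eigenvectors to be determined.
\item It does not require the smallest eigenvalue to be simple, the weights of
all nonconstant terms to be nonzero, or the selected terms to form an order
ideal. It covers $\epsilon=0$ and $\alpha<0$ without case distinctions.
\end{itemize}
A normalized eigenvector can always be negated, so the theorem must be read
with matching signs. This convention is implicit in~\cite{kera}, and
Example~\ref{ex:sign} shows that it is needed. Theorem~\ref{thm:output} shows
that the output has no other freedom, and it also reproves the basic properties
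of the output~\cite[Theorem~5.3]{kera}. It is not used in the proof of
Theorem~\ref{thm:scaling}.

\section{Related Work}
The proof in~\cite{kera} follows two runs of the algorithm side by side. It
computes how the value and the weight of each term scale, and relates the two
generalized eigenvalue problems through a diagonal matrix $S$ with entries
$\alpha^{\deg(t)}$. It infers that the transformed eigenvectors are
proportional, which presupposes a simple eigenvalue. It then finds the factor
from the two normalization constraints and converts the result back into
polynomials. We use the same symmetry: in the basis of terms, our substitution
has the matrix $\alpha S^{-1}$. The saving comes from treating it as an
isometry and applying it to the minimization problem, which makes these
computations unnecessary.

The ingredients are not new. Scaling consistency goes back to Kera and
Hasegawa~\cite{boosts,agnostic}, who proved it for a monomial-agnostic
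algorithm with gradient normalization. Our $\alpha f(x/\alpha)$ is the
polynomial that they call $(1,\alpha)$-degree-wise identical to $f$, and the
identities for its values and gradients are a case
of~\cite[Lemma~5.5]{agnostic}. They track this relation through the projections
and eigenvalue problems of their algorithm. The interpretation of the
eigenvalue step as a minimization appears in~\cite{kera}, where it serves to
establish the properties of the output but is not used for scaling. Minimizing
values under a gradient constraint is also the basis of Taubin's method for
fitting curves and surfaces~\cite{taubin}, and invariance arguments by change
of variables are familiar in that setting.

Kera and Kehrein~\cite{kehrein} give an expanded treatment of gradient-weighted
normalization, including scaling invariance in their Section~6. We have not
examined the proof in that section, so the comparison above is
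with~\cite{kera}. They also point out that the ABM algorithm need not produce
an order ideal, and we accordingly make no such assumption.

\section{Preliminaries}
Throughout, $X=\{\bx_1,\ldots,\bx_N\}\subset\R^n$ is finite and nonempty, and
$\alpha X=\{\alpha\bx_1,\ldots,\alpha\bx_N\}$ is listed in the same order. We
write $\mathcal{R}_n=\R[x_1,\ldots,x_n]$. A \emph{term} is a product of powers
of the indeterminates, and a \emph{monomial} is a scalar multiple of a term.

\begin{definition}
For $f\in\mathcal{R}_n$, the \textbf{evaluation vectors} $f(X)\in\R^N$ and
$\nabla f(X)\in\R^{nN}$ list the values and the gradients of $f$ at
$\bx_1,\ldots,\bx_N$. We call $f$ \textbf{$\epsilon$-approximately vanishing}
if $\|f(X)\|\le\epsilon$, where $\|\cdot\|$ is the Euclidean norm.
\end{definition}

\begin{definition}
The \textbf{border} of a finite set $\cO$ of terms is
$\partial\cO=(x_1\cO\cup\cdots\cup x_n\cO)\setminus\cO$. If $\cO$ is closed
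under taking divisors, it is an \textbf{order ideal}. In that case, an
\textbf{$\cO$-border prebasis} consists of one polynomial in $b+\Span{\cO}$ for
each $b\in\partial\cO$.
\end{definition}

\paragraph{Other notation}
We write $\deg(t)$ for the total degree of a term $t$ and $\deg_k(t)$ for its
degree in $x_k$. The set of terms that occur in $f$ is $\mathrm{supp}(f)$.

\section{Gradient-weighted normalization under dilation}
\begin{definition}[\cite{kera}]
The \textbf{gradient-weighted norm} of $f=\sum_t c_tt$ is given by
\begin{equation}\label{eq:norm}
  \gw{f}{X}^2=\sum_{t\ne1}\frac{\|\nabla(c_tt)(X)\|^2}{Z_t^2},
  \qquad Z_t^2=\sum_{k=1}^n\deg_k(t)^2 .
\end{equation}
Equivalently, $\gw{f}{X}^2=\sum_tc_t^2\gw{t}{X}^2$. This is a seminorm, and it
is zero on constants. We call $f$ \textbf{gradient-weighted unitary} for $X$ if
$\gw{f}{X}=1$.
\end{definition}

\begin{lemma}\label{lem:dilation}
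Let $\alpha\ne0$, and put $\widehat f(x)=\alpha f(x/\alpha)$ for
$f\in\mathcal{R}_n$. The map $f\mapsto\widehat f$ multiplies the coefficient of
each term $t$ by $\alpha^{1-\deg(t)}$, so it is a bijection that preserves
supports. Moreover,
\[
  \widehat f(\alpha X)=\alpha f(X)
  \qquad\text{and}\qquad
  \gw{\widehat f}{\alpha X}=\gw{f}{X}.
\]
\end{lemma}
\begin{proof}
The statements on coefficients and values follow by substitution. The chain
rule gives $(\nabla\widehat f)(\alpha\bx)=(\nabla f)(\bx)$. Applied to each
monomial of $f$, this shows that every summand in Eq.~\eqref{eq:norm} is
preserved.
\end{proof}

\section{Approximate border basis computation and its scaling consistency}

\subsection{The ABM algorithm as a sequence of minimizations}
We recall the algorithm of~\cite{kera}. Its input is $X$, a tolerance
$\epsilon\ge0$, and a degree-compatible term ordering $\sigma$. It starts from
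$\cO=\{1\}$ and $G=\emptyset$. In round $d=1,2,\ldots$, it forms the set $L$ of
terms of degree $d$ in $\partial\cO$. If $L$ is empty, it returns $(\cO,G)$.
Otherwise, it repeats the following steps until $L$ is exhausted.
\begin{itemize}
\item[\textbf{S1}] Remove the $\sigma$-smallest term $b$ from $L$, and write
$\{b\}\cup\cO=\{t_0,\ldots,t_s\}$.
\item[\textbf{S2}] Let $M$ have the columns $t_i(X)$, and let $D$ be diagonal
with the entries $\gw{t_i}{X}$. Choose a solution $(\lambda,\bv)$ of
\begin{equation}\label{eq:gep}
  M^\top M\bv=\lambda D^2\bv,\qquad \bv^\top D^2\bv=1,
\end{equation}
with $\lambda$ as small as possible, and put $g=\sum_iv_it_i$.
\item[\textbf{S3}] If $\sqrt\lambda\le\epsilon$, add $g$ to $G$. Otherwise, add
$b$ to $\cO$.
\end{itemize}
By an \emph{output} we mean the pair returned for some choice of the vectors
$\bv$. The next lemma is Rayleigh's principle. We include a proof because $D$
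is singular.

\begin{lemma}\label{lem:min}
At \textbf{S2}, let $V=\Span{\{b\}\cup\cO}$. The minimum
\begin{equation}\label{eq:min}
  \mu_X(V)=\min\bigl\{\|f(X)\| \bigm| f\in V,\ \gw{f}{X}=1\bigr\}
\end{equation}
is attained. Step \textbf{S2} yields $\sqrt\lambda=\mu_X(V)$, and the possible
choices of $g$ are exactly the minimizers.
\end{lemma}
\begin{proof}
For $f=\sum_iv_it_i$, we have $\|f(X)\|=\|M\bv\|$ and $\gw{f}{X}=\|D\bv\|$. The
constraint can be met, because $V$ contains an indeterminate (either $b$ or the
first term added to $\cO$), whose norm is $\sqrt N$. The pairs $(M\bv,D\bv)$
form a linear subspace, so those with $\|D\bv\|=1$ and $\|M\bv\|\le C$ form a
compact set. Hence the minimum is attained. Every minimizer solves
Eq.~\eqref{eq:gep} for some $\lambda$, by Lagrange multipliers. Every solution
of Eq.~\eqref{eq:gep} meets the constraint and has $\lambda=\|M\bv\|^2$. The
claim follows.
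\end{proof}

The following theorem describes the output for a fixed $X$. Items~1--4 are the
content of~\cite[Theorem~5.3]{kera}. A reader interested only in scaling may
skip to Section~\ref{sec:scaling}.

\begin{theorem}\label{thm:output}
For every input $(X,\epsilon,\sigma)$ as above, the algorithm terminates, and
its output $(\cO,G)$ is unique up to the signs of the elements of $G$. In
addition, the following hold.
\begin{enumerate}
\item The elements of $G$ are gradient-weighted unitary and
$\epsilon$-approximately vanishing.
\item Every nonzero $f\in\Span{\cO}$ satisfies $\|f(X)\|>\epsilon\gw{f}{X}$.
\item If $\cO$ is an order ideal, then dividing each element of $G$ by its
$\sigma$-leading coefficient gives an $\cO$-border prebasis.
\item For $\epsilon=0$, the output is that of the Buchberger--M\"oller
algorithm for border bases, with each polynomial rescaled to be
gradient-weighted unitary.
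\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 follows from Lemma~\ref{lem:min}.

Item~2 holds for $\cO=\{1\}$. Suppose that it holds when $b$ is examined. Each
nonconstant $t\in\{b\}\cup\cO$ equals $x_ko$ for some $k$ and some $o\in\cO$.
Then $\partial t/\partial x_k$ is a positive multiple of $o$, and
$o(X)\ne\mathbf0$ by item~2. Thus $\gw{t}{X}>0$, and the norm vanishes on $V$
only at constants. If $b$ is added to $\cO$, then $\mu_X(V)>\epsilon$, which
gives item~2 for nonconstant $f\in V$. For nonzero constants it is clear.

By item~2, evaluation is injective on $\Span{\cO}$, so $|\cO|\le N$. A round
that adds no term to $\cO$ leaves the next $L$ empty. Hence the algorithm
terminates.

Now consider a step with $\sqrt\lambda\le\epsilon$. Every $f$ in the eigenspace
of $\lambda$ satisfies
$\|f(X)\|=\sqrt\lambda\,\gw{f}{X}\le\epsilon\gw{f}{X}$. By item~2, this
eigenspace meets the hyperplane $\Span{\cO}\subset V$ only in $0$. It is
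therefore a line, so $g$ is unique up to sign and has a nonzero coefficient on
$b$. The choice of $g$ never affects $\cO$, and uniqueness of the output
follows.

Terms are examined in increasing order, so $b$ is the leading term of $g$. The
terms that are examined but not added to $\cO$ are exactly the border terms of
the final $\cO$, and each is examined once. This proves item~3.

Finally, let $\epsilon=0$. By the above, $\mu_X(V)=0$ if and only if some
polynomial in $b+\Span{\cO}$ vanishes on $X$. That polynomial is then unique,
and $g$ is a multiple of it. The Buchberger--M\"oller
algorithm~\cite{moeller}, in its form for border bases, runs the same loop,
storing this polynomial when it exists and adding $b$ to $\cO$ otherwise. This
proves item~4.
\end{proof}

\subsection{Scaling consistency}\label{sec:scaling}
\begin{theorem}\label{thm:scaling}
Let $X\subset\R^n$ be finite and nonempty, let $\epsilon\ge0$ and $\alpha\ne0$,
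and let $\sigma$ be a degree-compatible term ordering. Put
$\widehat g(x)=\alpha g(x/\alpha)$ and $\widehat G=\{\widehat g\mid g\in G\}$.
Then $(\cO,G)$ is an output of the ABM algorithm with gradient-weighted
normalization for $(X,\epsilon,\sigma)$ if and only if $(\cO,\widehat G)$ is an
output for $(\alpha X,|\alpha|\epsilon,\sigma)$. The bijection
$g\mapsto\widehat g$ from $G$ to $\widehat G$ satisfies
\[
  \widehat g(\alpha X)=\alpha g(X),\qquad
  \mathrm{supp}(\widehat g)=\mathrm{supp}(g),\qquad
  v_t=\alpha^{\deg(t)-1}\widehat v_t,
\]
where $v_t$ and $\widehat v_t$ are the coefficients of $t$ in $g$ and
$\widehat g$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dilation}, the map $f\mapsto\widehat f$ sends the feasible
set of problem~\eqref{eq:min} for $X$ bijectively onto the one for $\alpha X$,
and it multiplies the objective by $|\alpha|$. So it maps the minimizers onto
the minimizers, and $\mu_{\alpha X}(V)=|\alpha|\,\mu_X(V)$. By
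Lemma~\ref{lem:min}, the test in \textbf{S3} therefore has the same outcome for
both inputs, whatever the current $\cO$ and $b$. The data affect $\cO$ only
through this test. Hence both runs examine the same terms and build the same
$\cO$, and one may store $g$ exactly when the other may store $\widehat g$. The
three identities are part of Lemma~\ref{lem:dilation}.
\end{proof}

\begin{remark}
Suppose that the two runs choose their eigenvectors independently. By
Theorems~\ref{thm:output} and~\ref{thm:scaling}, they return the same $\cO$,
and the second returns $\pm\widehat g$ for each $g$ returned by the first. If
all leading coefficients are taken positive, as in~\cite{kehrein}, the sign is
$(\operatorname{sgn}\alpha)^{\deg(g)-1}$. In particular, no sign correction is
then needed for $\alpha>0$.
\end{remark}

\begin{example}\label{ex:sign}
Let $X=\{-1,1\}\subset\R$, $\epsilon=1/2$, and $\alpha=-1$. For $b=x$, the
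minimum in Eq.~\eqref{eq:min} is $1$, so $x$ is added to $\cO$. For $b=x^2$,
the minimum is $0$, and the algorithm stores $g=\pm(x^2-1)/\sqrt2$. Here
$\widehat g=-g$, although $\alpha X$ and $X$ are the same set. Thus no rule for
choosing signs that depends only on the point set, $\epsilon$, and $\sigma$ can
make the coefficient identity hold without a sign correction for all
$\alpha\ne0$.
\end{example}

\section{Conclusion}
We proved the scaling consistency of the ABM algorithm with gradient-weighted
normalization for every nonempty finite set of points, every $\epsilon\ge0$,
and every $\alpha\ne0$, with the tolerance scaled by $|\alpha|$ and the signs
of the output polynomials matched. The proof rests on one fact: the
substitution $f(x)\mapsto\alpha f(x/\alpha)$ preserves the constraint and
rescales the objective of every minimization that the algorithm performs.

\end{document}
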